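# The Limits of Shortcutting for Generalized Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generalized network, each arc multiplies the flow that crosses it. Oldham's shortest paths algorithm for such networks runs $n-1$ Bellman-Ford iterations for each of many guesses at the optimal value. We ask how many iterations can be saved by adding *shortcuts*: arcs that stand for walks and are chosen before the guess is known. Without multipliers, $n^2$ shortcuts leave a single iteration.

We construct acyclic networks that need $2^{\Omega(\log^2 h)}$ shortcuts to get down to $n/h$ iterations. We also prove that $B^{O(1)}2^{O(\log^2 h)}$ shortcuts suffice for every network, cyclic or not, with rational data of total length $B$. Thus, for polynomial-length data and any sufficiently large polynomial number of shortcuts, the worst-case number of iterations is $n/2^{\Theta(\sqrt{\log n})}$.

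The lower bound extends to two restricted models that permit new vertices and cancellation. In the first, new arcs are arbitrarily long products of old arcs and their inverses, and correctness must follow from formal cancellation. In the second, the old data are generic, the new data are Laurent polynomials in them, and we count terms. No result uses a complexity hypothesis.

## 1 Introduction

Each arc $a$ of a generalized network has a cost $c(a)$ and a multiplier $\mu(a)>0$ by which it scales flow. The generalized shortest paths problem (GSP) asks for the cheapest way to dispose of one unit of flow placed at a source. Oldham [Old99] solved it by a parametric search that makes $O(n\log m)$ calls to a comparison subroutine. Each call receives a guess $\varpi$ for the source's potential and performs $n-1$ Bellman-Ford iterations. Since only the guess changes between calls, it is natural to try to do some of this work once, in advance.

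For ordinary shortest paths, the Floyd-Warshall algorithm does all of it. Oldham's semiring has just one distributive law, however, and the best path between two vertices depends on the guess. We determine how much of the transitive closure survives. A set of shortcuts has *hopbound* $\beta$ if, with these arcs added, $\beta$ iterations suffice for every source and every guess at which the iterations converge.

The closest earlier results count breakpoints. When arc lengths depend linearly on a parameter, a shortest path can change $n^{\Omega(\log n)}$ times [Car83, MS01, GR19], and Gusfield's doubling argument gives a matching bound [Gus80]. Foschini, Hershberger, and Suri [FHS14] proved such bounds for linear functions composed along a path, which is our setting. Chakraborty et al. [CFLY10] used doubling to preprocess parametric networks in quasi-polynomial time. For polynomially many shortcuts, these counts leave a wide gap. They force a hopbound of $n^{\Omega(1)}$ with a small exponent, while doubling saves only a constant factor over $n$.

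We show that the answer is $n/2^{\Theta(\sqrt{\log n})}$, provided the data have polynomial length and the polynomial number of shortcuts is large enough. Table 1 gives the full trade-off. The lower bound places many small networks of Carstensen's type in series. For acyclic networks it is easy to match, by cutting a topological order into blocks and applying doubling within each block. When there are cycles, the order of the vertices along optimal paths changes with the guess, so such blocks are unavailable. Most of our work goes into showing that cycles nevertheless yield no substantially better lower bound.

| result | size needed for hopbound $n/h$ | method |
|---|---|---|
| **lower bounds** | | |
| from [Car83, Gus80, FHS14] | $n^{\Omega(\log n)}$ if $h\ge n^{1-\epsilon}$, for a small fixed $\epsilon$ | breakpoint counting |
| this paper | $2^{\Omega(\log^2h)}$ shortcuts | series composition |
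| this paper (new vertices, formal cancellation) | $2^{\Omega(\log^2h)}$ new arcs | quasimorphisms |
| this paper (new vertices, generic data, Laurent polynomials) | $2^{\Omega(\log^2h)}$ terms | quotients of monomials |
| **upper bounds** | | |
| from [Gus80, FHS14] | $m\,n^{O(\log h)}$ shortcuts | doubling |
| this paper (rational data) | $B^{O(1)}2^{O(\log^2h)}$ shortcuts | doubling with short lists |

Table 1: Worst-case bounds for $48\le h\le n$. The network has $n$ vertices, $m$ arcs, and encoding length $B$.

New vertices can make shortcuts much stronger. They are used in the recent almost-linear algorithm for negative-weight shortest paths [HLLZ26]. For ordinary graphs and almost-linear size, the lower bound of Bernstein et al. on the hopbound with new vertices is about $n^{1/56}$ [BFH+26]. Without new vertices, linear-size exact hopsets need about $\sqrt n$ hops [BH23]. Generalized arcs do not commute, and we use this to keep an $n^{1-o(1)}$ bound at every polynomial size in two models with new vertices.

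Our results have three limitations. First, they concern preprocessing that serves all guesses. They do not bound the time needed for one GSP instance, since an algorithm may compose paths after narrowing down the guess [CM94, Kar22]. Second, the upper bound asserts only existence, and it depends on $B$. Third, the lower bounds do not cover new arcs with unrestricted real data.

Section 2 defines shortcuts. We prove the lower bound in §3 and extend it to new vertices in §4. For the upper bound, §5 converts potentials into times, §6 constructs lists of walks that rarely change, and §7 shows that these lists cover most of every optimal path.

## 2 Guesses, Potentials, and Shortcuts

Let $G=(V,A)$ have $n$ vertices and $m$ arcs. A *path* is a walk with no repeated vertex, and logarithms are binary. Multipliers and costs extend to walks by
$$\mu(WW')=\mu(W)\mu(W'),\qquad c(WW')=c(W)+\mu(W)c(W').$$
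Following [Old99], the *line* of $W$ is the increasing function
$$\ell_W(\varpi)=\frac{\varpi-c(W)}{\mu(W)}.$$
Thus $\ell_{WW'}=\ell_{W'}\circ\ell_W$, and the empty walk has the identity line.

Fix a source $s$ and a guess $\varpi$, and ignore vertices unreachable from $s$. After $i$ iterations, the potential $\pi^i(v)$ is the maximum of $\ell_W(\varpi)$ over walks from $s$ to $v$ with at most $i$ arcs. The guess is *stable* if some iteration changes no potential. In that case we write $\pi$ for the final potentials.

Every arc $a=(u,v)$ then satisfies $\ell_a(\pi(u))\le\pi(v)$, which says that its reduced cost is nonnegative. The arc is *tight* if equality holds, and a walk is tight if all its arcs are. A walk $W$ from $s$ to $v$ is *optimal* if $\ell_W(\varpi)=\pi(v)$.

**LEMMA 2.1.** *For a stable guess, $\pi(s)=\varpi$, a walk from $s$ is optimal if and only if it is tight, and $\pi=\pi^{n-1}$.*

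*Proof.* If a closed walk attained $\pi(s)>\varpi$, traversing it twice would attain more. Along any walk from $s$, the values stay at or below the potentials. Lines are strictly increasing, so a deficit is never recovered. This proves the second claim. Deleting cycles from a tight walk proves the third. □

A *shortcut* for a walk $W$ is a new arc with the same ends, cost, and multiplier as $W$. A set $H$ of shortcuts has *hopbound* $\beta$ if, for every source and every stable guess, each $\pi(v)$ is attained by a walk of at most $\beta$ arcs in $G+H$.

The comparison subroutine may then stop after $\beta$ iterations on $G+H$ without changing its answer. For a stable guess it finds the same potentials. For an unstable guess some arc of $G$ still has negative reduced cost, since otherwise the current potentials would be maximal over all walks.

## 3 A Network Requiring Many Shortcuts

We begin with a small graph that has many shortest paths. The first lemma is a version of Carstensen's theorem [Car83]. We include a short proof because we need the layering and the bounds on the numbers.

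Throughout §§3 and 4, $K\ge1$ is an integer, $b=2^K$, and $N=b^K=2^{K^2}$.

**LEMMA 3.1.** *There is a layered two-terminal graph with at most $b^3$ vertices, in which every path between the terminals has $b$ arcs, with the following property. Its arcs have lengths $\alpha_a+\gamma_a\lambda$, with integer coefficients of $O(K^3)$ bits, such that $\lambda=0,\dots,N-1$ give unique and pairwise distinct shortest paths $P_\lambda$.*

*Proof.* Take vertices $(i,x)$ for $0\le i<b$ and $0\le x\le i(b-1)$. Join $(i-1,x)$ to $(i,x+z)$ for $z=0,\dots,b-1$. The first terminal is $(0,0)$. Join the last layer to the second terminal by arcs of length zero. A path is then an arbitrary sequence of steps $z_1,\dots,z_{b-1}$, with positions $x_i=z_1+\dots+z_i$. Step $i$ has *level* $k$ if $2^{k-1}$ is the largest power of two dividing $i$.

Let $y_k=\lfloor\lambda/b^{K-k}\rfloor$, so that $d_k=y_k-by_{k-1}$ is the $k$th base-$b$ digit of $\lambda$. Put
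$$g_k(y)=b^{K-k}y(y+1)-(2\lambda+1)y.$$
Since $g_k(y)-g_k(y-1)=2b^{K-k}y-2\lambda-1$, the unique integer minimizer of $g_k$ is $y_k$. For a step $i$ of level $k$, define
$$e_i=g_k(z_i)+2\sum_{j=1}^{k-1}b^{K-j}\left(x_{i+2^{j-1}}z_{i+2^{j-1}}-x_{i-2^{j-1}}z_{i-2^{j-1}}\right).$$
Let $E_k$ be the sum of $e_i$ over the steps of level $k$. Each term of $E_k$ depends on a single arc of the path and is affine in $\lambda$ with integer coefficients.

We claim that a path minimizes $(E_1,\dots,E_k)$ lexicographically exactly when every step of each level $j\le k$ equals $d_j$. Assume this for $k-1$, and restrict attention to those minimizers.

Let step $i$ have level $k$. For $j<k$, the steps $i\pm2^{j-1}$ have level $j$, and all steps between them except $i$ have lower level. The $j$th parenthesis is therefore $d_jz_i$ plus a quantity that depends only on $\lambda$. Since $\sum_{j<k}b^{K-j}d_j=b^{K-k+1}y_{k-1}$, we obtain, up to such quantities,
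$$e_i=g_k(z_i)+2b^{K-k}(by_{k-1})z_i=g_k(by_{k-1}+z_i).$$
This is minimized only by $z_i=d_k$, which proves the claim.

The $E_k$ are integers of absolute value $2^{O(K^2)}$. For a large enough integer $M=2^{O(K^2)}$, the length $\sum_kM^{K-k}E_k$ realizes the lexicographic order. Its unique minimizer spells out the digits of $\lambda$. □

For $n\ge8^K$, join $R=\lfloor n/8^K\rfloor$ copies of this graph in series, from $s$ to $t$. Let $P^*_\lambda$ follow $P_\lambda$ in every copy. As in [FHS14], multipliers close to one can imitate the parameter.

**LEMMA 3.2.** *The series graph can be given positive costs and multipliers in $(0,1)$, all rationals of $O(K^3+\log n)$ bits, so that each $P^*_\lambda$ is the unique optimal walk to $t$ for some guess $\varpi_\lambda$.*

*Proof.* All paths from $s$ to $t$ have equally many arcs. After shifting all coefficients by common amounts, we may therefore assume $\alpha_a>0>\gamma_a$. Let $Z=2^{O(K^3)}$ bound $N$ and the absolute values of the coefficients. Set $c(a)=\eta\alpha_a$ and $\mu(a)=1+\eta\gamma_a$. For small $\eta$, every path $P$ from $s$ to $t$ satisfies
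$$c(P)+\mu(P)\lambda=\lambda+\eta\sum_{a\in P}(\alpha_a+\gamma_a\lambda)+O(\eta^2n^2Z^3).$$
Take $1/\eta$ to be a large constant multiple of $n^2Z^3$, so that the error is below $\eta/3$. The sums are integers, so $P^*_\lambda$ uniquely minimizes the left side.

Call the minimum $\varpi_\lambda$. Then $\ell_P(\varpi_\lambda)\le\lambda$, with equality only for $P=P^*_\lambda$. □

Call this network $G_{n,K}$. It has at most $n$ vertices. It is acyclic, so all guesses are stable. The guesses $\varpi_\lambda$ arise naturally: if $t$ receives a loop with multiplier $1/2$ and cost $\lambda/2$, then $\varpi_\lambda$ is the optimal GSP value.

**THEOREM 3.1.** *No set of fewer than $2^{K^2}$ shortcuts gives $G_{n,K}$ a hopbound of $n/8^K$ or less.*

*Proof.* A subpath of $P^*_\lambda$ that traverses a whole copy determines $\lambda$. Hence, for some $\lambda$, no shortcut stands for such a subpath. At the guess $\varpi_\lambda$, an optimal walk to $t$ must expand to $P^*_\lambda$. It therefore visits an interior vertex of each of the $R$ copies, and has at least $R+1>n/8^K$ arcs. □

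## 4 New Vertices and Cancellation

In this section, $G_{n,K}$ may be extended by any number of new vertices, and new arcs need not stand for walks.

### 4.1 Products of Arcs and Their Inverses

Let $a^{-1}$ be the residual arc of $a$, whose line is $\ell_a^{-1}$. Label each old arc by itself, and each new arc by an arbitrary word in the old arcs and their inverses. A word is *reduced* by repeatedly deleting adjacent pairs $aa^{-1}$ and $a^{-1}a$.

The extension has *formal hopbound* $\beta$ if, for every guess, some walk from $s$ to $t$ with at most $\beta$ arcs has a label that reduces to an optimal path to $t$. Words may have any length, and we do not charge for it. The proof uses Brooks's counting quasimorphisms [Bro81].

**THEOREM 4.1.** *If an extension of $G_{n,K}$ has fewer than $2^{K^2}$ new arcs and formal hopbound $\beta$, then $\beta>\lfloor n/8^K\rfloor/3$.*

*Proof.* A *$\lambda$-block* is the word spelling $P_\lambda$ in one of the copies. For a word $w$, let $\varphi_\lambda(w)$ be the number of occurrences of $\lambda$-blocks in the reduction of $w$, minus the number of occurrences of their inverses.

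There are $N$ such functions and fewer than $N$ new arcs. Some combination $\varphi=\sum_\lambda\theta_\lambda\varphi_\lambda$ with $\max_\lambda|\theta_\lambda|=1$ therefore vanishes on the labels of all new arcs. It also vanishes on old arcs, since blocks have at least two letters.

Distinct occurrences of blocks or inverse blocks are disjoint, because the sign and layer of any one letter determine where its block begins and ends. Consequently, if $xy$ is reduced, then
$$|\varphi(xy)-\varphi(x)-\varphi(y)|\le1.$$
Any two reduced words can be written as $w=xy$ and $w'=y^{-1}z$ with $xz$ reduced. Since $\varphi(y^{-1})=-\varphi(y)$, it follows that
$$|\varphi(ww')-\varphi(w)-\varphi(w')|\le3.$$
Thus $|\varphi|\le3(\beta-1)$ on the label of any walk from $s$ to $t$ with at most $\beta$ arcs. But $|\varphi(P^*_\lambda)|=R$ whenever $|\theta_\lambda|=1$. □

### 4.2 Arcs Given by Formulas

Lines obey identities beyond formal cancellation. Our second model allows all of them, but charges for the size of the formulas.

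Perturb the $2m$ costs and multipliers of $G_{n,K}$ so that they become algebraically independent over $\mathbf Q$. A small enough perturbation keeps $P^*_\lambda$ uniquely optimal near $\varpi_\lambda$. A *Laurent extension* gives each new arc a cost and a positive multiplier that are Laurent polynomials in these numbers, with rational coefficients. Its *size* is the total number of terms in the new costs. For example, a word of length $k$ in the arcs and their inverses contributes at most $k$ terms.

**THEOREM 4.2.** *Suppose a Laurent extension of the perturbed network has size less than $2^{K^2/2}$. If $\beta$ iterations from $s$ compute the original potential $\pi(t)$ for every guess, then $\beta\ge\lfloor n/8^K\rfloor$.*

*Proof.* Suppose $\beta<R$, and fix $\lambda$. There are finitely many walks with at most $\beta$ arcs. The line of one of them, $W$, must agree with that of $P^*_\lambda$ at two guesses near $\varpi_\lambda$. Hence $\mu(W)=\mu(P^*_\lambda)$ and $c(W)=c(P^*_\lambda)$. By algebraic independence, these are identities of Laurent polynomials.

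The multipliers along $W$ have a monomial as their product, so each is a single term. Therefore $c(W)$ is a sum of at most $\beta$ summands, each an arc's cost times a single term.

Let $a_i$ be the first arc of $P^*_\lambda$ in copy $i$. Then $c(P^*_\lambda)$ contains the $R$ monomials
$$\xi_i=c(a_i)\prod_{a\text{ before }a_i\text{ on }P^*_\lambda}\mu(a).$$
Two of them, $\xi_i$ and $\xi_j$ with $i<j$, occur in the same summand. So $\xi_j/\xi_i$ is a quotient of two monomials in one arc's cost. That arc is new, since an old cost has only one term.

The multipliers appearing in $\xi_j/\xi_i$ are exactly those of $P^*_\lambda$ in copies $i,\dots,j-1$. This quotient therefore determines $\lambda$. An extension of size $S$ offers at most $S^2$ quotients, so $S^2\ge N$, a contradiction. □

## 5 From Potentials to Times

We now turn to the upper bound. Let $G$ be any network with rational data and encoding length $B\ge n+m$. We first choose coordinates in which the potentials of different vertices can be compared. The idea of interpolating between two feasible potentials appears, for additive lengths, in [CFLY10, Lemma 2.2].

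Put $\delta=1/(3n)$. A *timed network* consists of a directed graph with at most $n$ vertices and $m$ arcs, together with:

- an increasing affine map $f_a$ and a weight $w_a>0$ for each arc;
- a finite sequence of *samples* $\sigma$;
- a *time* $\tau_\sigma(v)$ for each sample and vertex.

We omit $\sigma$ when it is fixed. An arc $a=(u,v)$ is *tight* at a sample if $f_a(\tau(u))=\tau(v)$. We require three properties.

- **(T1)** The time of each vertex is monotone along the sequence of samples.
- **(T2)** Every arc $a=(u,v)$ satisfies $\tau(v)\le f_a(\tau(u))$.
- **(T3)** Every arc $a=(u,v)$ satisfies $\tau(v)-\tau(u)\le(1+\delta)w_a$. If it is tight, then also $\tau(v)-\tau(u)\ge w_a$.

Write $f_W$ for the composition of the maps along $W$. By (T2), every walk $W$ from $u$ to $v$ satisfies
$$f_W(\tau(u))\ge\tau(v),\quad\text{with equality exactly when $W$ is tight.}\tag{5.1}$$

A timed network can be *reversed*: reverse the arcs, negate the times, and replace $f_a$ by $x\mapsto-f_a^{-1}(-x)$. This preserves (T1)–(T3) and tightness.

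A set $H$ of walks *covers* a timed network *with $\beta$ hops* if the following holds at every sample. The ends of each tight path are joined by a tight walk that is a concatenation of at most $\beta$ arcs and members of $H$.

**LEMMA 5.1.** *If every timed network can be covered with $\beta\ge1$ hops by at most $S\ge1$ walks, then $G$ has a set of $B^{O(1)}S$ shortcuts with hopbound $\beta$.*

*Proof.* We treat each source $s$ separately and take the union of the resulting sets.

*Choosing samples.* Let $X$ consist of $0$ and all points where two distinct lines of walks with at most $n$ arcs cross. On each component of $\mathbf R\setminus X$, these lines have a fixed order. By Lemma 2.1, stability and the set of tight arcs are constant there.

It therefore suffices to serve the stable guesses among the points of $X$, the midpoints of consecutive points, $\min X-1$, and $\max X+1$. These guesses and their potentials have $B^{O(1)}$ bits.

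Serve the least and the greatest of these guesses directly, using at most $2n$ shortcuts. If any others remain, they are our samples, taken in decreasing order. Let $\pi^-$ and $\pi^+$ be the potentials at the least and greatest guesses.

*Changing coordinates.* Potentials increase strictly with the guess. At vertex $v$, replace a value $\pi$ by
$$\frac{\pi^+(v)-\pi}{\pi^+(v)-\pi^-(v)}.$$
Maximization becomes minimization, and each $\ell_a$ becomes an increasing affine map $f_a$. Nonnegativity of the reduced costs for $\pi^+$ and $\pi^-$ gives $f_a(0)\ge0$ and $f_a(1)\ge1$. The potentials of the samples become times in $(0,1)$. They have $B^{O(1)}$ bits, so their distance from $0$ and from $1$ is at least $2^{-B^{O(1)}}$.

*Making delays positive.* Add a small $\eta>0$ to every $f_a$. Keep $\tau(s)$, and redefine $\tau(v)$ as the minimum of $f_P(\tau(s))$ over paths $P$ from $s$ to $v$. Property (T1) holds.

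There are finitely many paths and samples. For small enough $\eta$, the times therefore stay at distance $2^{-B^{O(1)}}$ from $0$ and $1$. Also, every path that is now minimal was minimal before, and every arc that is now tight was tight before. The *delay*
$$f_a(x)-x=f_a(0)(1-x)+(f_a(1)-1)x\tag{5.2}$$
now has two positive coefficients.

To check (T2) for $a=(u,v)$, take a minimal path $P$ to $u$. If $v$ is not on $P$, then $Pa$ is a path and the inequality holds. Suppose $v$ is on $P$. The values along $P$ are close to the old times, so they lie in $(0,1)$. By (5.2), the values increase along $Pa$. Thus $f_a(\tau(u))$ exceeds the value of $P$ at $v$, which is at least $\tau(v)$.

By (5.1), every vertex is now reached from $s$ by a tight path.

*Freezing delays.* Cut the sequence of samples whenever
$$\lfloor\log_{1+\delta}\tau(v)\rfloor\quad\text{or}\quad\lfloor\log_{1+\delta}(1-\tau(v))\rfloor$$
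changes for some $v$. By monotonicity, this gives $B^{O(1)}$ pieces. Within a piece, (5.2) shows that the delay of $a=(u,v)$ at $\tau(u)$ varies by a factor of at most $1+\delta$. Let $w_a$ be its minimum. Then (T3) holds, so each piece is a timed network.

Cover each piece, and add a shortcut for every walk used. A tight walk from $s$ in a piece was tight before the perturbation, so it is optimal in $G$. □

## 6 Short Lists of Walks

Gusfield's argument loses a factor of about $n$ at each doubling because any vertex may be the middle of a walk. We keep only $r$ walks from each vertex, as in the filtered matrix squaring used to find nearest vertices [CDKL19]. This alone is not enough, since a change in one list can affect many others. We therefore also refuse to concatenate at a vertex that appears in too many lists.

Fix a timed network, positive integers $r,F,J$, a vertex set $U$, and a set $Y(u)\subseteq U$ for each $u\in U$. None of these depends on the sample.

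At a given sample, rank the walks $W$ from $u$ by increasing $f_W(\tau(u))$, breaking ties by a fixed order on walks. To *trim* a set of walks from $u$, discard those that end outside $Y(u)$, keep the best walk to each remaining endpoint, and then keep the best $r$ of those (or all of them, if there are fewer).

```
// Initialization
  for all u in U do
    L_0(u) ← trim of the empty walk at u and the arcs leaving u
// Doubling
  for j = 0 ... J−1 do
    call y a j-hub if more than F lists L_j(u) have a walk ending at y
    for all u in U do
      C ← { WW' : W in L_j(u) ends at y, y is not a j-hub, W' in L_j(y) }
      L_{j+1}(u) ← trim of C
```
Subroutine 1: The Lists at One Sample

A *hub* is a vertex that is a $j$-hub for some $j<J$.

**LEMMA 6.1.** *At each sample there are at most $Jr|U|/F$ hubs. Over all samples, the lists $L_J(u)$ contain at most $rn(m+1)^2(4r^5F)^J$ distinct walks.*

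*Proof.* The lists of each level have at most $r|U|$ entries, which gives the first claim.

Say that $L_j(u)$ is *renewed* at the first sample and at each sample where it differs from its previous value. Let $\rho_j$ be the number of renewals at level $j$, summed over $u$. By (T1), two fixed walks from $u$ exchange ranks at most once, since their maps are affine. Hence $\rho_0\le n(m+1)^2$.

Suppose the candidate set $C$ for $L_{j+1}(u)$ changes between consecutive samples while $L_j(u)$ does not. Then some endpoint $y$ of $L_j(u)$ is in one of two situations:

1. $y$ is a $j$-hub at neither sample, and $L_j(y)$ is renewed;
2. $y$ is a $j$-hub at exactly one of the two samples.

In either case, $y$ is an endpoint in at most $F$ lists at one of the samples, so it affects at most $F$ such vertices $u$. The second case requires $y$ to enter or leave some list, and one renewal accounts for at most $2r$ such events.

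The number of maximal runs of samples with a constant candidate set, summed over $u$, is therefore at most
$$(1+F+2rF)\rho_j\le4rF\rho_j.$$
A run has at most $r^2$ candidates, so it contains at most $1+\binom{r^2}{2}\le r^4$ renewals. Thus $\rho_{j+1}\le4r^5F\rho_j$. Finally, each renewal introduces at most $r$ walks. □

**LEMMA 6.2.** *Fix a sample, and let $Q$ be a tight path in $U$ with at most $2^J$ arcs and no hub. Suppose that whenever $u$ precedes or equals $v$ on $Q$,*

1. *$v\in Y(u)$, and*
2. *at most $r$ vertices $y\in Y(u)$ have $\tau(y)\le\tau(v)$.*

*Then some list $L_J$ contains a tight walk with the same ends as $Q$.*

*Proof.* Take such $u$ and $v$, and suppose a set of walks from $u$ includes a tight walk to $v$. By (5.1), its best walk to $v$ is tight, and every endpoint $y$ ranked ahead of $v$ has $\tau(y)\le\tau(v)$. By the two hypotheses, trimming retains a tight walk to $v$.

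It follows by induction that $L_j(u)$ contains a tight walk to $v$ whenever at most $2^j$ arcs of $Q$ separate them. For the inductive step, split that part of $Q$ at a middle vertex, which is not a hub. □

## 7 Covering Tight Paths

It remains to choose $U$ and $Y(u)$. The set $Y(u)$ should exclude vertices much earlier than $u$, because they could fill its list. The weights $w_a$ identify such vertices only up to a relative error, and one path may use weights of very different sizes. We therefore measure from a later vertex of the path, chosen to suit the local scale.

Let $D$ denote distance with respect to the weights $w_a$. By (T3),
$$\tau(y)-\tau(x)\le(1+\delta)D(x,y)\quad\text{for all }x,y,\tag{7.1}$$
$$D(x,y)\le\tau(y)-\tau(x)\quad\text{if a tight walk leads from $x$ to $y$.}\tag{7.2}$$
For vertices $p,q$ with $D(p,q)$ finite, the *region* of $(p,q)$ is given by
$$U=\{y:\ \max(D(p,y),D(y,q))\le(1+\delta)D(p,q)\},$$
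$$Y(u)=\{y\in U:\ D(y,q)\le(1+\delta)D(u,q)\}.$$
These sets do not depend on the sample.

**LEMMA 7.1.** *Let $Q$ be a tight path from $p$ to $q$ at some sample, and put $T=\tau(q)-\tau(p)$.*

1. *$Q$ lies in $U$, and $v\in Y(u)$ whenever $u$ precedes or equals $v$ on $Q$.*
2. *Every $y\in U$ has $\tau(p)-T/n\le\tau(y)\le\tau(q)+T/n$.*
3. *If $u$ is on $Q$ and $y\in Y(u)$, then $\tau(y)\ge\tau(u)-(\tau(q)-\tau(u))/n$.*

*Proof.* Times increase along $Q$. For $v$ on $Q$, both $D(p,v)$ and $D(v,q)$ are at most $T\le(1+\delta)D(p,q)$. If $u$ precedes or equals $v$, then $D(v,q)\le\tau(q)-\tau(u)\le(1+\delta)D(u,q)$. This proves part 1.

For part 3, (7.1) and (7.2) give
$$\tau(q)-\tau(y)\le(1+\delta)^2D(u,q)\le(1+1/n)(\tau(q)-\tau(u)).$$
Likewise, for $y\in U$, both $\tau(q)-\tau(y)$ and $\tau(y)-\tau(p)$ are at most $(1+1/n)T$. This proves part 2. □

**LEMMA 7.2.** *Let $h\ge2$ be a power of two with $\log n\le h\le\sqrt n$. Every timed network can be covered with $O(n/h)$ hops by $(n+m)^{O(1)}2^{O(\log^2h)}$ walks.*

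*Proof.* Take $J=\log h$, $r=h^3$, and $F=h^8$. Let $H$ contain every walk that ever appears in a list $L_J$, for any region of the network or of its reversal. Walks of the reversal are turned back to their original direction. There are at most $2n^2$ regions, so Lemma 6.1 gives the size bound.

Fix a sample and a tight path. Cut the path at vertices $u_0,\dots,u_\nu$ into $\nu\le2n/h$ *segments* of $h$ arcs each, except that the last may be shorter. We show that all but $O(n/h^2)$ segments can be replaced by tight members of $H$. Traversing the other segments arc by arc then gives $O(n/h)$ hops in total.

*Discarding exceptional segments.* The *range* of segment $i$ is $[\tau(u_{i-1}),\tau(u_i)]$, with the first range extended to $-\infty$ and the last to $+\infty$. Let $\Delta_i>0$ be the length of this range, and let $n_i$ count all vertices whose times lie in it. Then $\sum_in_i\le2n$.

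For $1<i<\nu$, let $i^-<i<i^+$ be the nearest indices on either side whose ranges have length at least $\Delta_i$. We discard three kinds of segments.

- The first and the last.
- Those with $\sum_{|j-i|\le h}n_j>r$. There are at most $2n(2h+1)/r=O(n/h^2)$ of these.
- Those with both $i-i^->h$ and $i^+-i>h$. Each has a strictly longer range than every other segment within distance $h$. Any two are therefore more than $h$ apart, so there are $O(n/h^2)$ of these.

We treat the remaining segments with $i-i^-\le h$. The same argument in the reversed network treats those with $i^+-i\le h$.

*Assigning regions.* For such a segment $i$, define $e\ge0$ by $2^e\le i^+-i<2^{e+1}$. Let $k$ be the least multiple of $2^e$ that is at least $i$. Then $i\le k<i^+$. The ranges $i,\dots,k$ all have length at most $\Delta_i$, so
$$\tau(u_k)-\tau(u_{i-1})\le n\Delta_i.\tag{7.3}$$
Group the segments by $(e,k)$. To a group with least member $i_0$, assign the region of $(u_{i_0-1},u_k)$. All segments of the group lie on the tight subpath between these two vertices.

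*Counting hubs.* By (7.3) and Lemma 7.1(2), the times of the group's set $U$ lie in
$$[\tau(u_{i_0-1})-\Delta_{i_0},\ \tau(u_k)+\Delta_{i_0}].$$
The ranges $i_0^-,\dots,i_0^+$ cover this interval. Their indices lie strictly between $k-2^e-h$ and $k+2^{e+1}$.

For a fixed $e$, an index lies in this window for at most $h+3$ multiples $k$ of $2^e$. There are at most $1+\log n$ values of $e$. Hence
$$\sum_{\text{groups}}|U|\le2n(h+3)(1+\log n)=O(nh^2).$$
By Lemma 6.1, the assigned regions have $O(Jrnh^2/F)=O(n/h^2)$ hubs altogether. A vertex lies on at most two segments, so we may discard every segment that contains one of these hubs.

*Replacing the rest.* Let $u$ precede or equal $v$ on a surviving segment $i$, and consider its group's region. By Lemma 7.1(1), the segment lies in $U$ and $v\in Y(u)$.

By (7.3) and Lemma 7.1(3), every $y\in Y(u)$ has $\tau(y)\ge\tau(u)-\Delta_i$. If also $\tau(y)\le\tau(v)$, then the time of $y$ lies in one of the ranges $i^-,\dots,i$. Since $i-i^-\le h$ and the segment was not discarded, there are at most $r$ such vertices. Lemma 6.2 now supplies a tight member of $H$ joining the ends of the segment. □

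**THEOREM 7.1.** *For $2\le h\le n$, every generalized network with $n$ vertices and rational data of encoding length $B$ has a set of $B^{O(1)}2^{O(\log^2h)}$ shortcuts with hopbound $n/h$.*

*Proof.* Let $C\ge1$ be the constant in the hop count of Lemma 7.2. Let $h'$ be the least power of two that is at least $\max(Ch,\log n)$. Then $\log^2h'=O(\log^2h+\log n)$.

If $h'\le\sqrt n$, apply Lemma 7.2 with $h'$, and then Lemma 5.1.

Otherwise, run Subroutine 1 with $r=F=n$ and $J=\lceil\log n\rceil$, taking $U$ and every $Y(u)$ to be the whole vertex set. There are no hubs, and Lemma 6.2 applies to every tight path. The lists thus cover any timed network with one hop. They contain
$$B^{O(1)}2^{O(\log^2n)}=B^{O(1)}2^{O(\log^2h')}$$
walks, and Lemma 5.1 again finishes the proof. □

**COROLLARY 7.1.** *For each constant $d\ge2$ there is a constant $d'$ such that the following holds for large $n$ and $n^{d'}\le S\le n^{\log n}$. Among networks with at most $n$ vertices and rational data of encoding length at most $n^d$, the best hopbound attainable with $S$ shortcuts is, in the worst case,*
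$$n\big/2^{\Theta(\sqrt{\log S})}.$$

*Proof.* For the upper bound, choose $d'$ so that the factor $B^{O(1)}$ in Theorem 7.1 is at most $\sqrt S$. Then take $\log h$ to be a small constant multiple of $\sqrt{\log S}$.

For the lower bound, put $K=\lfloor\sqrt{\log S}\rfloor+1$. If $8^K>n$, the bound $n/8^K$ is trivial. Otherwise apply Theorem 3.1. The network $G_{n,K}$ has at most $n^{4/3}$ arcs, each with $O(\log^3n)$ bits, so its encoding length is at most $n^2$. □
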